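# Sequential Causal Imitation Learning with Bounded Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A stopped clock is right twice a day, and an imitator with few actions to choose from will sometimes match the expert by accident. We show that such accidents can be engineered and then made permanent. Kumor, Zhang and Bareinboim (2021) proved that exact sequential imitation under unobserved confounding requires a sequential π-backdoor, when variables may have arbitrary domains. We determine, up to a logarithmic factor, how many bits per action are needed for this theorem to extend to approximate imitation. With $O(N\log N)$ bits, every $N$-node diagram without a sequential π-backdoor has a model in which the expert always succeeds and every imitator almost always fails. With $o(N)$ bits, some such diagrams, having only three actions, can be imitated with vanishing error in every model. With more actions, each taking at most $d$ values, the error can be $2^{-\Omega(N/\log d)}$, while behavioral cloning has constant error for every choice of covariates. Finally, when all variables are binary, the criterion is not necessary even for exact imitation.

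## 1 Introduction

An agent that copies an expert without seeing everything the expert sees can perform badly, however much data it has. Causal imitation learning uses a causal diagram to predict when this happens. Zhang et al. [2] settled the case of one action. Kumor et al. [1] introduced the *sequential π-backdoor* criterion for several actions. If it holds, behavioral cloning with suitable covariates reproduces the expert's reward distribution. If it fails, no policy does so in all models compatible with the diagram.

For concreteness, consider an operator who sets a switch at times $0,\dots,m$. The first setting $A_0$ responds to a private cue, which is logged afterwards as $R$. Each later setting $A_b$ responds to a gauge $S^b$. The gauge depends on the previous setting and on a hidden disturbance, whose log $K^b$ arrives just after $A_b$:

$$A_0\to S^1\to A_1\to\cdots\to S^m\to A_m\to Y,\qquad A_0\leftrightarrow R\to Y,\qquad S^b\leftrightarrow K^b\to Y. \tag{1}$$

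This diagram has no sequential π-backdoor. Yet an imitator that has fallen out of step can guess the next setting, use the log to decide whether the expert could have made that guess, and copy the expert from then on. With twenty binary settings, its error is below $10^{-6}$ in every model. How much, then, does failure of the criterion say about a task with a given action space?

Later work has combined the criterion with inverse reinforcement learning [3], studied partial identification when it fails [4], and scaled it to long horizons [5]. Jamshidi et al. [6] restore imitability by assuming context-specific independences. The constructions closest to ours are the completeness proofs of [1] and of the value-of-information literature [7, 8]. They use hidden lookup tables to force a decision to relay what it has seen, and enlarge domains as needed. Their theorems assert that a loss is nonzero. To our knowledge, the dependence of the imitation loss on domain size has not been determined.

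Our contributions are the following. (1) We give a diagram without a sequential π-backdoor that is exactly imitable whenever its variables are binary. (2) We give diagrams without a sequential π-backdoor that are almost perfectly imitable unless actions take $2^{\Omega(N)}$ values, however large the other domains are. (3) We prove that $2^{O(N\log N)}$ values make imitation fail almost completely in every diagram without a sequential π-backdoor. (4) We show that no choice of covariates lets behavioral cloning approach our bounds. Full proofs are in the appendix.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ is an acyclic graph on $N$ nodes with directed and bidirected edges, together with a topological *temporal order*. The reward $Y$ is latent. The remaining nodes $\mathbf O$ are observed, and include the actions $\mathbf X=\{X_1,\dots,X_n\}$. A structural causal model (SCM) has an independent exogenous variable for each node and each bidirected edge. Each node takes finitely many values, and is a function of its parents and its incident exogenous variables.

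The diagrams of [1] may contain further latent nodes. These can be removed by latent projection [9], which preserves ancestry and d-separation. Every SCM of the projection is realized in the original diagram by letting latent nodes forward values.

The sets $Pa(\mathbf S)$ and $An(\mathbf S)$ consist of $\mathbf S$ together with its parents and its ancestors, respectively. We write $\mathbf S_{\le V}$ for the members of $\mathbf S$ that are no later than $V$, and $\mathcal G[\mathbf S]$ for the induced subgraph. A *c-component* is a connected component of the bidirected edges [10]. Total variation distance is denoted by $\mathrm{TV}$.

A policy $\pi$ draws each action from a distribution that depends on earlier observed variables. We describe policies as randomized procedures with private memory, which adds no power [11]. To remove the memory, let $\pi_i(x_i\mid h)$ be the probability that the procedure, fed the observations in the history $h$, plays $x_i$, conditioned on its having played the actions in $h$.

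## 2 Approximate Sequential Imitation

We measure the error that an imitator can guarantee from the diagram and the observational distribution.

**Definition 2.1.** For $d\ge2$, the *imitation gap* of $\mathcal G$ is

$$\Delta_d(\mathcal G)=\sup_{P(\mathbf O)}\ \inf_\pi\ \sup_{M}\ \mathrm{TV}\big(P_M(Y),\,P_M(Y\mid do(\pi))\big).$$

Here $P(\mathbf O)$ ranges over observational distributions of SCMs for $\mathcal G$ whose actions have at most $d$ values, and $M$ ranges over the SCMs that induce $P(\mathbf O)$.

Only the actions are restricted. Given covariate sets $\mathbf Z_i$ of observed nodes preceding $X_i$, let $\mathcal G'_i$ be obtained from $\mathcal G$ by replacing all edges into $X_j$ with $\mathbf Z_j\to X_j$, for every $j>i$.

**Definition 2.2 ([1]).** The sets $\mathbf Z_1,\dots,\mathbf Z_n$ form a *sequential π-backdoor* if, for each $i$, one of the following holds.

1. $\mathbf Z_i$ d-separates $X_i$ from $Y$ in $\mathcal G'_i$ with the edges out of $X_i$ deleted.
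2. $X_i$ is not an ancestor of $Y$ in $\mathcal G'_i$.

We call $\mathcal G$ *admissible* if such sets exist. By [1, Thm. 1], the policy $\pi_i=P(X_i\mid\mathbf Z_i)$ then reproduces $P(Y)$, so $\Delta_d(\mathcal G)=0$ for all $d$. By [1, Thm. 3], exact imitation cannot be guaranteed in an inadmissible diagram.

Counterexamples in causal inference can often be built from bits, so one might expect the latter theorem to hold for binary variables. It does not. Let $\mathcal F$ have the order $X_1,R,W,X_2,Z,Q,Y$ and the edges

$$X_1\to W\to X_2\to Q\to Y,\qquad X_1\leftrightarrow R\to Y,\qquad W\leftrightarrow Z\to Q.$$

**Theorem 1.** *The diagram $\mathcal F$ is inadmissible. Nevertheless, whenever $X_2,Z,Q$ are binary, a policy computed from $P(\mathbf O)$ reproduces $P(Y)$ exactly. This can fail if $Q$ is ternary and all other nodes are binary.*

The imitator always plays the value of $X_1$ that gives it the most control over $Q$. After seeing $R$, it adds just enough noise to $X_2$ to look like the expert.

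### 2.1 Imitation without a Sequential π-Backdoor

Our main results allow arbitrary domains outside the actions. An imitator would like to replace an inconvenient observation $Z$ by a simulated one. The pattern $Z\to S\leftrightarrow K\to Y$ obstructs this if $K$ is revealed too late: $S$ can be a signature of $Z$ under the key $K$, which the reward can check. However, if many such signatures must pass through one small action, at least one of them can be forged.

**Lemma 2.1.** *Let $K_0$ and the pairs $(E_1,K_1),\dots,(E_k,K_k)$ be mutually independent and finite-valued. Let $B$ take at most $s$ values and be independent of $K_{1:k}$ given $(K_0,E_{1:k})$. Write $\mathbf K=(K_0,\dots,K_k)$, and let $q(\mathbf K)$ be the law of $B$ given $\mathbf K$. Let $\mathbf K^{(j)}$ be $\mathbf K$ with $K_j$ replaced by a fresh draw $K'_j\sim P(K_j\mid E_j)$. Then, for some $j\ge1$,*

$$\mathbb E\,\mathrm{TV}\big(q(\mathbf K),q(\mathbf K^{(j)})\big)\le\sqrt{2\ln s/k}.$$

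Thus the imitator can guess a key consistent with the signature it saw, and use that key to sign something else.

We now build a diagram in which any one of $k$ forgeries suffices. Let $\mathcal H_k$ have $5k+5$ nodes, in the order

$$C_{1:k},\ X_1,\ R,\ W_{1:k},\ X_2,\ Z_{1:k},\ S_{1:k},\ X_3,\ K_{1:k},\ Y.$$

The parents of $Y$ are $X_1,X_2,X_3,R,K_{1:k}$. The other edges are $X_1\leftrightarrow C_1\leftrightarrow\cdots\leftrightarrow C_k\leftrightarrow R$ and, for each $j$,

$$C_j\to W_j\to X_2,\qquad W_j\leftrightarrow Z_j\to S_j\to X_3,\qquad S_j\leftrightarrow K_j.$$

**Theorem 2.** *For $k\ge1$, the three-action diagram $\mathcal H_k$ is inadmissible, and $\Delta_d(\mathcal H_k)\le2\sqrt{\ln d/k}$.*

With more actions, a failed forgery can be retried. The diagram $\mathcal G_{k,m}$ begins with an action $A_0$ followed by a node $R$, where $A_0\leftrightarrow R\to Y$. Next come $m$ blocks, and then $Y$, with $A_m\to Y$. Block $b$ has its own nodes, in the order

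$$W_1,X_1,Z_1,\ \dots,\ W_k,X_k,Z_k,\quad S_0,\dots,S_k,\quad A_b,\quad K_0,\dots,K_k.$$

Its actions are $X_{1:k}$ and $A_b$. Writing $X_0=A_{b-1}$, its edges are

$$X_{j-1}\to W_j\to X_j,\qquad W_j\leftrightarrow Z_j\to S_j\qquad(1\le j\le k),$$

$$X_k\to S_0,\qquad S_j\to A_b,\qquad S_j\leftrightarrow K_j\to Y\qquad(0\le j\le k).$$

There are $N=(5k+3)m+3$ nodes, and $\mathcal G_{0,m}$ is diagram (1).

**Theorem 3.** *Every $\mathcal G_{k,m}$ is inadmissible, and*

$$\Delta_d(\mathcal G_{0,m})=(1-1/d)^{m+1},\qquad \Delta_d(\mathcal G_{k,m})\le(2\ln d/k)^{m/2}\quad(k\ge1).$$

*In particular, $k=\lceil8\ln d\rceil$ and $m\ge1$ give a gap of at most $2^{-m}=2^{-\Omega(N/\log d)}$.*

The policy maintains a simulated expert consistent with what the reward has observed so far. In each block it attempts to couple with this expert, in the manner of Doeblin's argument for Markov chains [14]. After one success, it stays coupled.

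## 3 Finding Obstructions to Imitation

To show that these examples are nearly extremal, we need a small certificate of inadmissibility. We obtain one from a single-pass counterpart of the FindOx algorithm of [1]. It repeatedly marks the Markov blanket of a node within an ancestral set [10, 15].

**Algorithm 1.** Start with the marked set $\mathbf T=\{Y\}$ and scan the nodes in reverse temporal order. *Visit* each node $V$ that is marked and is not an action, as follows.

1. Let $\mathbf A_V=An(\mathbf T_{\le V})$, and let $\mathbf D_V$ be the c-component of $V$ in $\mathcal G[\mathbf A_V]$.
2. If $\mathbf D_V$ contains an action, stop and **fail**.
3. Otherwise, add $Pa(\mathbf D_V)$ to $\mathbf T$.

In $\mathcal H_k$, for example, the visit to $Y$ marks its parents. The visit to $K_j$ marks $S_j$ and $Z_j$, and the visit to $Z_j$ marks $W_j$ and $C_j$. The visit to $R$ then fails, since $X_1\in\mathbf D_R$.

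Call a visit *productive* if it marks a new node or fails.

**Lemma 3.1.** *From the visit to $V$ onwards, $\mathbf T_{\le V}\subseteq\mathbf A_V$. The components $\mathbf D_V$ of the productive visits are pairwise disjoint.*

**Lemma 3.2.** *If Algorithm 1 does not fail, then $\mathcal G$ is admissible.*

## 4 Necessity of the Sequential π-Backdoor for Large Action Spaces

Since the productive components are disjoint, an adversary can afford a constant number of field elements for each of their nodes.

**Lemma 4.1.** *Suppose that Algorithm 1 fails, and let $p>2N$ be prime. There is an SCM with $Y\in\{0,1\}$ and at most $p^{2N}$ values per node in which $P(Y=1)=1$, while $P(Y=1\mid do(\pi))\le2N^2/p$ for every policy $\pi$.*

The construction replaces lookup tables by one-time authentication tags [16]. Keys must be transported along bidirected paths, where the imitator can shift them. We therefore add a high-degree term to each tag, as in algebraic manipulation detection codes [17]. Only the sum of a component's tags is checked, as in aggregate authentication [18, 19].

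Lemmas 3.2 and 4.1, together with [1, Thm. 1], show that Algorithm 1 fails exactly on the inadmissible diagrams. Choosing a prime between $2N^2/\varepsilon$ and $4N^2/\varepsilon$ gives the following strengthening of [1, Thm. 3].

**Theorem 4.** *Let $\mathcal G$ be inadmissible with $N$ nodes, and let $0<\varepsilon<1$. Then $\Delta_d(\mathcal G)\ge1-\varepsilon$ for all $d\ge(4N^2/\varepsilon)^{2N}$.*

Theorems 2 and 4 together locate the size at which the criterion becomes necessary for approximate imitation.

**Corollary 5.** *Let $d^*(N)$ be the least $d$ such that every inadmissible diagram with at most $N$ nodes has $\Delta_d\ge1/2$. For $N\ge10$,*

$$\frac{\lfloor N/5\rfloor-1}{16}\ \le\ \ln d^*(N)\ \le\ 2N\ln(8N^2).$$

Replacing $1/2$ by any other constant in $(0,1)$ changes only the constants.

## 5 Comparison with Behavioral Cloning

In an admissible diagram, optimal imitation reduces to choosing covariates. Each of the four methods compared in [1] does so, and then plays $\pi_i=P(X_i\mid\mathbf Z_i)$. Without admissibility, this whole class of policies can be far from optimal.

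**Proposition 6.** *For all $k,m,d$ and $\delta>0$, there is an SCM for $\mathcal G_{k,m}$ with $d$-valued observed variables, binary $Y$ and strictly positive $P(\mathbf O)$, such that $P(Y=1)\ge1-\delta$, while cloning with any covariate sets gives $P(Y=1\mid do(\pi))=1/d$.*

In diagram (1) with binary variables, the best covariates can therefore lose almost $1/2$, whereas the policy of Theorem 3 loses at most $2^{-m-1}$.

## 6 Limitations & Societal Impact

A factor of $\log N$ remains in Corollary 5. We also leave open whether an inadmissible diagram can have $\Delta_d=0$, since Theorem 1 restricts two variables that are not actions. Theorems 1–3 concern particular diagrams, and other inadmissible diagrams have a large gap already for $d=2$. Our policies use the exact distribution $P(\mathbf O)$, and we make no claim about their statistical or computational cost.

It is suggested in [1] that a non-imitable causal structure can help protect against impersonation. Our results show that such protection also depends on how many bits each action carries.

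## 7 Conclusion

For action spaces of size $2^{O(N\log N)}$, the sequential π-backdoor separates perfect imitation from almost certain failure in the worst case. No such separation holds for action spaces of size $2^{o(N)}$. There, an imitator that simulates the expert and repairs its own mistakes can succeed where every choice of covariates fails.

## Appendix: Proofs

### A.1 Proof of Theorem 1

The mechanism of $Y$ reads only $(R,Q)$ and independent noise, so it suffices to match the law of $(R,Q)$. For $a$ in the support of $X_1$, let $v_a=P(Q=1\mid X_1=a)$. The pair $(X_1,R)$ is independent of the exogenous variables of $W,X_2,Z,Q$. Hence

$$P(Q=1\mid R)=\sum_aP(a\mid R)\,v_a.$$

For the same reason, playing $X_1=a$ and then $X_2\sim P(X_2\mid W)$ produces the law $P(X_2,Z,Q\mid X_1=a)$, independently of $R$.

The imitator plays a fixed value $a^*$. It draws $a\sim P(X_1\mid R)$ and $x\sim P(X_2\mid W)$. It then modifies $x$ so that $Q=1$ with probability $v_a$, in one of two ways.

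*Case 1: all four values of $(X_2,Z)$ have positive probability.* The mechanism $\mu(x,z)=P(Q=1\mid x,z)$ is then known. Put

$$c=\tfrac12\sum_zP(z)\big(\mu(0,z)+\mu(1,z)\big),$$

and let $a^*$ maximize $|v_a-c|$. Playing $x$ gives $Q=1$ with probability $v_{a^*}$, and playing $1-x$ gives probability $2c-v_{a^*}$. Every $v_a$ lies between these numbers, so a mixture attains it.

*Case 2: some value has probability zero.* Relabel so that $P(X_2=1,Z=0)=0$. Since $Z$ is independent of $X_1$, the law of $(X_2,Z)$ given $X_1=a$ is determined by $P(Z)$ and $u_a=P(X_2=1\mid X_1=a)$. Let $a^*$ maximize $u_a$. If $x=1$, play $1$ with probability $u_a/u_{a^*}$. In all other cases play $0$. This reproduces $P(X_2,Z\mid X_1=a)$, and hence $v_a$.

*The ternary model.* Let $X_1=R$ and $Z$ be independent uniform signs. Let $W$ equal $Z$ or $X_1$ according to a fair coin, and let $X_2=W$. Let $Q=(Q_1,Q_2)$ take values in $\{(-1,-1),(3,-1),(-1,3)\}$ with conditional mean $(X_2Z,X_2)$. This is possible because the triangle contains $[-1,1]^2$. Set

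$$P(Y=1\mid Q,R)=\tfrac12+\tfrac18(Q_1+RQ_2/3).$$

The success probability is $\frac12+\frac18\mathbb E[X_2(Z+R/3)]$. For the expert, the expectation is $2/3$.

An imitator chooses $X_1=a$ independently of $R$. With probability $1/4$ it sees $W=-a$, which implies $Z=-a$. Otherwise it sees $W=a$, and the conditional mean of $Z$ is $a/3$. Its expectation is therefore at most

$$\tfrac14\,\mathbb E|{-a}+R/3|+\tfrac34\,\mathbb E|a/3+R/3|=\tfrac12.$$

No policy matches the expert, so $\mathcal F$ is inadmissible by [1, Thm. 1]. ∎

### A.2 Proof of Lemma 2.1

The first step is a standard averaging argument (compare [12, 13]). The $E_j$ are independent given $\mathbf K$, so

$$\sum_{j=1}^kI(B;E_j\mid\mathbf K)\le I(B;E_{1:k}\mid\mathbf K)\le\ln s.$$

Fix $j$ with $I(B;E_j\mid\mathbf K)\le(\ln s)/k$. The law of $B$ given $(\mathbf K,E_j)$ is

$$r(\mathbf K_{-j},E_j)=\sum_{e_{-j}}P(B\mid K_0,E_j,e_{-j})\prod_{i\ne0,j}P(e_i\mid K_i),$$

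which does not involve $K_j$. The inequalities of Pinsker and Jensen give

$$\mathbb E\,\mathrm{TV}\big(q(\mathbf K),r(\mathbf K_{-j},E_j)\big)\le\sqrt{\ln s/(2k)}.$$

The pairs $(\mathbf K^{(j)},E_j)$ and $(\mathbf K,E_j)$ have the same law. So the same bound holds with $q(\mathbf K^{(j)})$ in place of $q(\mathbf K)$, and the triangle inequality finishes the proof. ∎

### A.3 Proof of Theorem 2

Algorithm 1 fails on $\mathcal H_k$, as shown in Section 3. The diagram is therefore inadmissible by Lemma 4.1 and [1, Thm. 1].

Under the expert's law, put $K_0=(X_1,R)$, $E_i=(Z_i,S_i)$ and $B=(X_2,X_3)$. The variable $K_0$ and the pairs $(E_i,K_i)$ depend on disjoint sets of exogenous variables. Given $(Z_i,S_i)$, the exogenous variables of $S_i$ and $K_i$ remain independent of all others, and they affect $B$ only through $S_i$. So Lemma 2.1 applies with $s=d^2$. Its index $j$ can be computed from $P(\mathbf O)$.

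The imitator proceeds as follows.

1. Play $X_1\sim P(X_1\mid C_{1:j-1})$.
2. Draw $\tilde C_j\sim P(C_j\mid X_1,C_{-j},R)$, and then $(\tilde W_j,\tilde Z_j)\sim P(W_j,Z_j\mid\tilde C_j)$. Play $X_2\sim P(X_2\mid W_{-j},\tilde W_j)$.
3. Draw $K'_j\sim P(K_j\mid Z_j,S_j)$, and then $\tilde S_j\sim P(S_j\mid\tilde Z_j,K'_j)$. Play $X_3\sim P(X_3\mid S_{-j},\tilde S_j)$.

The *simulated episode* is the real one with $(C_j,W_j,Z_j,S_j,K_j)$ replaced by $(\tilde C_j,\tilde W_j,\tilde Z_j,\tilde S_j,K'_j)$. We check that it has the expert's law.

Under the expert, $(X_1,C_{1:j-1})$ and $(C_{j+1:k},R)$ are independent, since they use disjoint exogenous variables. Step 1 therefore gives $(X_1,C_{-j},R)$ the expert's law, and step 2 extends this to $\tilde C_j$. For $i\ne j$, the variables $(W_i,Z_i,S_i,K_i)$ are generated from $C_i$ by the true mechanisms.

The real triple $(Z_j,S_j,K_j)$ enters the simulated episode only through $K'_j$. Thus $K'_j$ has law $P(K_j)$ and is independent of all earlier simulated variables. It follows that branch $j$ also has the correct law given $\tilde C_j$. Finally, $X_2$ and $X_3$ follow the expert's rules on the simulated values. This proves the claim. It also shows that all conditioning events used by the policy have positive probability.

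Given $K'_j$, the simulated episode is independent of the real $K_j$. Hence, given $(\mathbf K,K'_j)$, the imitator's $B$ has law $q(\mathbf K^{(j)})$. The pair $(\mathbf K,K'_j)$ is distributed as in Lemma 2.1. By convexity of total variation, the imitator's law of $(\mathbf K,B)$ is within $\sqrt{2\ln(d^2)/k}$ of the expert's. These variables are the parents of $Y$, which has no bidirected edge, so the same bound holds for $Y$. ∎

### A.4 Proof of Theorem 3

Inadmissibility follows from Proposition 6 and [1, Thm. 1].

Let $\mathbf K^b$ denote the keys of block $b$. For $a$ in the support of $A_{b-1}$, let $P_a$ be the expert's law of that block given $A_{b-1}=a$. The keys have no parents, so their law depends neither on $a$ nor on the policy.

An *η-attempt for $a$* is a procedure for playing block $b$, computed from $P(\mathbf O)$, with two properties:

- The resulting law of $(\mathbf K^b,A_b)$ is determined by $P(\mathbf O)$ and $a$, whatever happened before the block.
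- This law is within $\eta$ of $P_a(\mathbf K^b,A_b)$ in total variation.

**Attempts exist.** Playing $A_b$ uniformly is a $(1-1/d)$-attempt, because the uniform law on at most $d$ points is within $1-1/d$ of every law on those points.

For $k\ge1$, apply Lemma 2.1 to $P_a$ with $E_i=(Z_i,S_i)$ and $B=A_b$. The hypotheses hold as in A.3. With the resulting index $j$, set $\tilde X_0=a$ and proceed as follows.

1. For $i<j$, play $X_i$ arbitrarily. After seeing $Z_i$, draw $\tilde X_i\sim P(X_i\mid\tilde X_{i-1},Z_i)$.
2. Draw a fresh $\tilde Z_j\sim P(Z_j)$, and play $X_j\sim P(X_j\mid\tilde X_{j-1},\tilde Z_j)$.
3. For $i>j$, play $X_i\sim P(X_i\mid W_i)$.
4. Draw $K'_j\sim P(K_j\mid Z_j,S_j)$ and $\tilde S_j\sim P(S_j\mid\tilde Z_j,K'_j)$. Play $A_b\sim P(A_b\mid S_{-j},\tilde S_j)$.

Under the expert, each $Z_i$ is independent of everything before $W_i$. Given that past and $Z_i$, the action $X_i$ has law $P(X_i\mid X_{i-1},Z_i)$. So after substituting $\tilde X_{1:j-1},\tilde Z_j,\tilde S_j,K'_j$ for their real counterparts, the variables $(X_{1:k},Z_{1:k},S_{0:k},A_b,\mathbf K^b)$ have law $P_a$. They do not depend on the real $A_{b-1}$, and they depend on the real $(Z_j,S_j,K_j)$ only through $K'_j$. As in A.3, the law of $A_b$ given $(\mathbf K^b,K'_j)$ is $q(\mathbf K^{(j)})$. This is therefore a $\sqrt{2\ln d/k}$-attempt.

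**Attempts can be repeated.** Suppose that η-attempts exist for every block and every $a$. The imitator maintains simulated actions $\tilde A_b$.

It plays $A_0$ uniformly. After seeing $R$, it draws $\tilde A_0$, conditionally on $A_0$, from a maximal coupling of the uniform law with $P(A_0\mid R)$. Thus $A_0\ne\tilde A_0$ with probability at most $1-1/d$. In block $b$, let $a=\tilde A_{b-1}$.

- If $A_{b-1}=a$, play every action by its conditional distribution given its parents, and set $\tilde A_b=A_b$. The block then has law $P_a$, because its actions have no bidirected edges.
- Otherwise, run the attempt for $a$. After seeing $\mathbf K^b$, draw $\tilde A_b$, conditionally on $A_b$, from a maximal coupling of the attempt's law of $A_b$ given $\mathbf K^b$ with $P_a(A_b\mid\mathbf K^b)$.

In both cases, given everything before the block, $(\mathbf K^b,\tilde A_b)$ has law $P_a(\mathbf K^b,A_b)$. Therefore $(R,\mathbf K^{1:m},\tilde A_m)$ has the expert's law of the parents of $Y$.

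Agreement between $A_b$ and $\tilde A_b$ persists, and disagreement survives a block with conditional probability at most $\eta$. The error is thus at most

$$\Pr(A_m\ne\tilde A_m)\le(1-1/d)\,\eta^m.$$

This gives both upper bounds.

**The lower bound for $k=0$.** Use the notation of (1). Let $A_0=R$ be uniform on $\{1,\dots,d\}$. Let the confounder of $S^b$ and $K^b$ be a uniformly random function $f_b$ from this set to itself. Put $K^b=f_b$ and $A_b=S^b=f_b(A_{b-1})$. Define $R_0=R$ and $R_b=f_b(R_{b-1})$, and let $Y=1$ exactly when $A_m=R_m$. The expert always succeeds.

An imitator has $A_0\ne R_0$ with probability $1-1/d$. Given any history before $S^b$ in which $A_{b-1}\ne R_{b-1}$, the value $R_b$ is uniform and independent of $S^b$, and hence of $A_b$. So the imitator fails with probability at least $(1-1/d)^{m+1}$. ∎

### A.5 Proof of Lemma 3.1

The set $\mathbf A_V$ is ancestral. At the visit to $V$, it contains both $\mathbf T_{\le V}$ and $Pa(\mathbf D_V)$. Inductively, at each subsequent visit to a node $V'$, we have $\mathbf T_{\le V'}\subseteq\mathbf A_V$. Hence $\mathbf A_{V'}\subseteq\mathbf A_V$, and all newly marked nodes lie in $\mathbf A_V$.

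If $\mathbf D_{V'}$ meets $\mathbf D_V$, this inclusion gives $\mathbf D_{V'}\subseteq\mathbf D_V$. Then $\mathbf D_{V'}$ contains no action and $Pa(\mathbf D_{V'})$ is already marked, so the visit to $V'$ is not productive. ∎

### A.6 Proof of Lemma 3.2

Let $\mathbf T$ be the final marked set. A visit marks no later node, so every non-action in $\mathbf T$ was visited and has all its parents in $\mathbf T$. If $X_i\in\mathbf T$, let $\mathbf Z_i$ consist of the marked nodes before $X_i$. Otherwise, let $\mathbf Z_i=\emptyset$. Then:

(∗) In $\mathcal G'_i$, every marked node after $X_i$ has only marked parents.

If $X_i\notin\mathbf T$, then (∗) rules out a directed path from $X_i$ to $Y$ in $\mathcal G'_i$. So condition 2 holds.

Let $X_i\in\mathbf T$, and suppose that an active path from $X_i$ to $Y$ violates condition 1. In the manipulated graph, every node on this path is an ancestor of $\{X_i,Y\}\cup\mathbf Z_i\subseteq\mathbf T$. By (∗), its nodes that are later than $X_i$ are marked, and its other nodes lie in $An(\mathbf T_{\le X_i})$.

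Let $V$ be the first node along the path that is later than $X_i$. It exists because $Y$ is later than $X_i$. On the segment from $X_i$ to $V$, no edge can be directed out of a marked node. Indeed, $V$ is the latest node of the segment, the edges out of $X_i$ have been deleted, and any other marked node of the segment lies in $\mathbf Z_i$ and would block the path.

By (∗), the last edge of the segment is therefore bidirected. Later actions have no bidirected edges in $\mathcal G'_i$, so $V$ is not an action and was visited. By Lemma 3.1, the whole segment lies in $\mathbf A_V$.

Walk backwards along the segment from $V$. A node of $\mathbf D_V$ is marked and has only marked parents. The next edge must therefore be bidirected, and the next node again lies in $\mathbf D_V$. Eventually $X_i\in\mathbf D_V$, so the algorithm fails, a contradiction. ∎

### A.7 Proof of Lemma 4.1

Let $V_1,\dots,V_r$ be the productive visits, in order of execution. Then $V_1=Y$, and $V_r$ is the failing visit. Write $\mathbf A_t$ and $\mathbf D_t$ for the sets of visit $t$, and $\mathbf T_t$ for $\mathbf T_{\le V_t}$ just before that visit. The algorithm and Lemma 3.1 give

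$$\mathbf T_1=\{Y\},\qquad \mathbf T_{t+1}\subseteq\mathbf T_t\cup Pa(\mathbf D_t),\qquad \mathbf A_{t+1}\subseteq\mathbf A_t\setminus\{V_t\},\qquad \sum_t|\mathbf D_t|\le N.$$

Also, $\mathbf A_t=An(\mathbf T_t)$, and its last node is $V_t\in\mathbf T_t$.

A *test at level $t$* is an SCM in which each node of $\mathbf A_t$ holds a list of *registers* with values in $\mathbb F_p$, and all other nodes are constant. The registers are partitioned into $L_t$ chains. Each chain runs along a directed path, with one register per node, and ends in an *output* register at a node of $\mathbf T_t$. The test comes with a predicate on its outputs that always holds under the expert. Its *error* $\varepsilon_t$ is the largest probability with which a policy satisfies the predicate.

To *send* a value is to copy it through new registers along a directed path to $\mathbf T_t$. A policy may overwrite any register held by an action. We construct tests for $t=r,\dots,1$.

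**The failing visit.** Take a bidirected path $C_0\leftrightarrow\cdots\leftrightarrow C_\ell=V_r$ in $\mathbf D_r$, where $C_0$ is an action. Give its edges independent uniform values $U_1,\dots,U_\ell$. The node $C_0$ sends $U_1$, each interior node $C_i$ sends $U_{i+1}-U_i$, and $V_r$ outputs $-U_\ell$. The predicate says that the outputs sum to zero.

A policy replaces the mechanism of $C_0$. All outputs other than $-U_\ell$ are then functions of the differences $U_{i+1}-U_i$ and the policy's coins. These are jointly independent of $U_\ell$. So $\varepsilon_r=1/p$ and $L_r\le|\mathbf D_r|$.

**From level $t+1$ to level $t$.** Abbreviate $V=V_t$, $\mathbf D=\mathbf D_t$ and $L=L_{t+1}$. Keep all old registers and their mechanisms. Old outputs held in $\mathbf T_t$ remain outputs.

Let $m_1,\dots,m_s$, with $s\le L$, be the values of the other old outputs. Each is held in $Pa(\mathbf D)$. Assign to $m_l$ a *signer* $W(l)\in\mathbf D$, which is its holder or a child of its holder. Since $\mathbf D$ contains no action, no policy changes a signer's mechanism.

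Choose a spanning tree of bidirected edges of $\mathbf D$, rooted at $V$. For each $W\ne V$, place independent uniform values $\alpha_W,\beta_W\in\mathbb F_p$ on the edge to its tree parent. Let $\alpha_V$ be private uniform noise at $V$, and let $\beta_V=0$. Choose distinct exponents $e_W\in\{L+2,\dots,L+|\mathbf D|+1\}$, and define

$$h_W(x)=x^{e_W}+\sum_{l:\,W(l)=W}m_lx^l,\qquad b_W=\beta_W-\sum_{W'\text{ tree child of }W}\beta_{W'}.$$

Each $W\in\mathbf D$ sends:

- the values $m_l$ that it signs, extending their chains;
- the *offset* $\alpha_{W'}-\alpha_W$ for each tree child $W'$;
- the *tag* $\tau_W=h_W(\alpha_W)+b_W$.

The root also outputs $\alpha_V$. Its registers are themselves outputs and cannot be overwritten.

We have $L_t=L+2|\mathbf D|$, so inductively $L_t\le2\sum_{u\ge t}|\mathbf D_u|\le2N$. In particular, $e_W\le2N<p$.

Let $\sigma_W=\alpha_W-\alpha_V$, which is a sum of offsets. Use primes for the values received at the outputs, and for the quantities $\sigma'_W$ and $h'_W$ computed from them. The new predicate requires the old predicate, evaluated with $m'_l$ in place of $m_l$, together with

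$$\sum_{W\in\mathbf D}\tau'_W=\sum_{W\in\mathbf D}h'_W(\alpha_V+\sigma'_W). \tag{2}$$

Since $\sum_Wb_W=0$, the expert satisfies it.

**The root key is hidden.** Fix a policy. The variables $\alpha_V$, the offsets and $(b_W)_{W\ne V}$ are independent and uniform, by an invertible linear change of variables.

Now fix $\alpha_V$, the offsets, the old exogenous variables and the policy's coins. The map from $(b_W)_{W\ne V}$ to $(\tau_W)_{W\ne V}$ is a bijection, because $\tau_W-b_W$ depends only on those $b_{W'}$ with $W'$ earlier in time than $W$. So these tags are uniform and independent of everything just fixed.

Since $V$ is last in $\mathbf A_t$, every register except $\alpha_V$ and $\tau_V$ is a function of these tags, the offsets, the old exogenous variables and the coins. This has two consequences.

(a) All registers except $\alpha_V$ and $\tau_V$ are jointly independent of $\alpha_V$.

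(b) A policy in the old test can simulate the given policy. It draws the offsets and non-root tags uniformly, and computes the new registers before $V$ itself. Hence the old predicate holds on the old outputs, including the true $m_l$, with probability at most $\varepsilon_{t+1}$.

**Tampering is detected.** We have $\sum_W\tau_W=\sum_Wh_W(\alpha_V+\sigma_W)$ and $\tau'_V=\tau_V$. So (2) is equivalent to

$$g(\alpha_V)=\sum_{W\ne V}(\tau'_W-\tau_W),\qquad\text{where}\quad g(x)=\sum_{W\in\mathbf D}\big[h'_W(x+\sigma'_W)-h_W(x+\sigma_W)\big].$$

Condition on the registers in (a). This fixes $g$ and the right-hand side, and leaves $\alpha_V$ uniform. Suppose that $m'_l\ne m_l$ for some $l$. Then $g$ is nonconstant:

- If $\sigma'_W\ne\sigma_W$ for some $W$, take such a $W$ with the largest $e_W$. The coefficient of $x^{e_W-1}$ in $g$ is $e_W(\sigma'_W-\sigma_W)\ne0$. Indeed, the powers with larger exponents cancel identically, those with smaller exponents contribute lower degrees, and the message terms have degree at most $L<e_W-1$.
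- Otherwise, take the largest $l$ with $m'_l\ne m_l$. The coefficient of $x^l$ is $m'_l-m_l\ne0$.

Since $\deg g\le2N$, equation (2) then holds with probability at most $2N/p$. If instead $m'_l=m_l$ for all $l$, the new predicate implies the old one on the old outputs. With (b), this gives

$$\varepsilon_t\le\varepsilon_{t+1}+2N/p.$$

**The final model.** Since $r\le N$, we obtain $\varepsilon_1\le2N^2/p$. All outputs at level 1 are held by $Y$. Replace the list at $Y$ by the truth value of the predicate. Every other node holds at most $L_1\le2N$ registers, and so takes at most $p^{2N}$ values. ∎

### A.8 Proof of Proposition 6

Work in $\mathbb Z_d$, with independent uniform confounders. Let $A_0=R=U$. In each block, set

$$W_j=X_{j-1}+U_j,\qquad X_j=W_j,\qquad Z_j=U_j,\qquad S_j=U'_j-Z_j\qquad(1\le j\le k),$$

$$S_0=X_k+U'_0,\qquad K_j=U'_j\quad(0\le j\le k),\qquad A_b=\sum_{j=0}^kS_j.$$

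Then $A_b=A_{b-1}+\sum_jK_j$. Let $Y=1$ exactly when $A_m-R$ equals the sum of all keys in all blocks.

Now add to each observed variable an independent noise term that has full support and is nonzero with probability at most $\delta/N$. Then $P(\mathbf O)$ is strictly positive and $P(Y=1)\ge1-\delta$.

Fix any covariate sets. The cloned rule for $A_0$ is uniform. For any other action, if the covariates include all its parents, the cloned rule is the expert's mechanism. If they omit a parent, the cloned rule is uniform. This is because that parent contains a uniform summand, $U_j$ or $U'_j$, which affects no other variable before the action.

Consider the last action whose cloned rule is uniform. Under the policy, $A_m$ minus $R$ and all the keys equals this action plus a function of exogenous variables and later coins. The action is independent of those, so the total is uniform and $P(Y=1\mid do(\pi))=1/d$. ∎
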